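# Post-Matching Two-Way Fixed Effects Estimation with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor matching is often run on a long list of covariates, or on a whole history of pre-treatment outcomes, before a two-way fixed effects (2WFE) regression. Existing theory holds the number $q$ of covariates fixed, so that matches become exact. This paper determines what the procedure estimates when $q$ grows. Taking $M$ neighbors among $N_0$ controls acts like adjusting for covariates measured with Gaussian error, whose variance is set by $\log(N_0/M)$. For normal controls with any covariance matrix, matching is asymptotically equivalent to ridge regression adjustment with an explicit penalty. When units are matched on $q\asymp\log(N_0/M)$ past outcomes with skewed shocks, post-matching 2WFE can be inconsistent even though treatment is randomized, the 2WFE model is correct, covariate means balance and pre-trends are flat. For longer histories the paper gives the exact leading bias, which is of order $\{\log(N_0/M)/q\}^{1/2}$ with skewed shocks and $\{q\log(N_0/M)\}^{-1/2}$ with normal ones.

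## 1 Introduction

A common way to build a comparison group for difference-in-differences (DiD) is to give each treated unit its nearest untreated neighbors and then run a weighted 2WFE regression. Liu and Vazquez-Bare (2026) show that pooling treatment cohorts in this regression creates a bias. They also show that comparing one cohort at a time with the never-treated is consistent under conditional parallel trends, and they derive valid standard errors.

Their consistency result holds $q$ fixed, so that matching discrepancies vanish at rate $N_0^{-1/q}$. With ten thousand controls and twenty covariates, this number is $0.63$. Panel data make such dimensions ordinary, because each pre-treatment period supplies another variable to match on. This paper asks what the estimator converges to when the discrepancies do not vanish. The answers depend on the control pool through $L=\log(N_0/M)$.

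First, for every log-concave control distribution, a matched control behaves like a posterior draw given a noisy signal. The noise variance $\kappa$ is the one at which the posterior has Kullback–Leibler divergence $L$ from the pool (Theorem 1). For normal controls this becomes a sharp equivalence with ridge adjustment at penalty $\kappa$ (Theorem 2). The covariance matrix is arbitrary, and selection into treatment is restricted only by overlap.

Second, matching can create a bias where there was none. Suppose that the 2WFE model holds, treatment is randomized, and units are matched on $q\asymp L$ past outcomes. The estimator converges to the true effect plus an explicit constant, which is nonzero for skewed shocks once $q/L$ is large enough (Theorem 3). Neither mean balance nor pre-trends reveal this constant.

Third, Theorem 4 gives the leading bias for longer histories, in a factor model with nonparametric distributions of loadings. The bias is generally of larger order than the $1/q$ that exact matching suggests.

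The paper adds to the large-sample theory of matching (Abadie and Imbens, 2006, 2011; Lin, Ding and Han, 2023; Chen and Han, 2024; Viel, Truquet and Yamane, 2025; Jin, 2026). These studies work in fixed dimension. Cytrynbaum (2026) lets the dimension grow and bounds from below the variance of matched-pair experiments. Rubin (1976) introduced equal percent bias reduction. The percentage was approximated for linear propensity scores by Rubin and Thomas (1992), and Rubin (1980) studied Mahalanobis matching by simulation. Theorem 2 gives a formula for matching with replacement under any quadratic distance.

A second strand studies regression to the mean after matching on past outcomes (Chabé-Ferret, 2017; Daw and Hatfield, 2018; Ham and Miratrix, 2024). That bias comes from differences between the treated and control populations, and it disappears under randomization. Euclidean distance between histories is also known to confuse signal with unit-specific noise variances (see Zhang, 2026). Theorem 3 needs neither mechanism.

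The closest mathematical work is in information theory. The joint empirical distribution of a source word and its match in a random codebook is an exponentially tilted law (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). The equation for $\kappa$ also defines the critical kernel bandwidth of Biroli and Mézard (2024), and the passage from conditioning to tilting is classical (Diaconis and Freedman, 1988). I take the tilting idea from this work, and Theorem 3 uses its large-deviation method. Large deviations are too coarse for the imbalance in a given direction, as required in Theorems 2 and 4. Those results rest on the log-concavity of the distance distribution and on two exact identities for the mean matching discrepancy.

Section 2 gives the setup. Section 3 treats general covariates and Section 4 treats outcome histories. Section 5 considers other matching rules, and Section 6 concludes. Proofs are in the appendix.

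## 2 Setup

Let $t_i^*$ be the period in which unit $i$ is first treated, with $t_i^*=\infty$ for the never-treated. There is no anticipation. Fix a cohort $s$, and let $W_i=\bar Y_i^{\mathsf{post}}-\bar Y_i^{\mathsf{pre}}$ be the change in unit $i$'s average outcome from the periods before $s$ to the included periods from $s$ on. Let $\tau_s$ be the cohort's average treatment effect over the latter periods.

Each unit of cohort $s$ is matched, with replacement, to the set $\mathcal J_M(i)$ of its $M$ nearest never-treated units. Distance is Euclidean in the covariates $X_i\in\mathbb R^q$. Any fixed quadratic distance reduces to this one by a linear transformation. By Proposition 2 of Liu and Vazquez-Bare (2026), the post-matching 2WFE estimator is

$$\hat\tau=\frac1{N_s}\sum_{i:t_i^*=s}\Big(W_i-\frac1M\sum_{j\in\mathcal J_M(i)}W_j\Big).$$

**Assumption 1 (Sampling).** The $N_s$ treated and $N_0>M$ never-treated units form independent random samples, with covariate distributions $P$ and $Q$. The distribution $Q$ has a density. Limits are taken along sequences with $N_s\to\infty$ and $L=\log(N_0/M)\to\infty$. The distributions, $q$ and $M$ may change along the sequence.

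This assumption is maintained throughout. Write $n=N_s+N_0$. Let $X$ be the covariates of a treated unit, and let $X^*$ be those of one of its $M$ matches, chosen at random. A star marks other characteristics of the same match. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 3 Post-Matching Estimation with Many Covariates

### 3.1 Matching as Measurement Error

Put $S_x(y)=\|x-y\|^2/2$. For $\theta>0$, define

$$Q_{x,\theta}(dy)=e^{\psi_x(\theta)-\theta S_x(y)}Q(dy),\qquad \psi_x(\theta)=-\log\int e^{-\theta S_x}dQ.$$

This is the posterior distribution of a control's covariates when they are observed to equal $x$ after adding $\mathcal N(0,\theta^{-1}I_q)$ noise. Its Kullback–Leibler divergence from $Q$ is

$$I_x(\theta)=\psi_x(\theta)-\theta\psi_x'(\theta),$$

which increases strictly and continuously from $0$ to $\infty$. The quantity

$$V_x(\theta)=1+\theta^2\operatorname{Var}_{Q_{x,\theta}}(S_x)=1+\theta I_x'(\theta)$$

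serves as an effective number of covariates.

**Theorem 1.** *Suppose that $Q$ is log-concave, and fix $x\in\mathbb R^q$. Let $\theta$ solve $I_x(\theta)=L$, and put $V=V_x(\theta)$. There are universal constants $c,C$ such that, for every Borel set $A$,*

$$\mathbb P[X^*\in A\mid X=x]\le C\sqrt V\,Q_{x,\theta}(A)+Ce^{-c\sqrt V}.$$

*In particular, for every 1-Lipschitz function $\mu$ and every $z>0$,*

$$\mathbb P\Big[\Big|\mu(X^*)-\int\mu\,dQ_{x,\theta}\Big|>\frac z{\sqrt\theta}\ \Big|\ X=x\Big]\le C\sqrt V e^{-z^2/2}+Ce^{-c\sqrt V}.$$

The theorem holds in finite samples and allows any dependence compatible with log-concavity. An average of Lipschitz functions of the $q$ covariates has Lipschitz constant $O(q^{-1/2})$. For large $V$, matching therefore imputes such an average by its posterior mean, up to an error of order $\{\log V/(\theta q)\}^{1/2}$.

The factor $\sqrt V$ is too large to locate the mean of a single covariate. For normal controls this can be done exactly.

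### 3.2 Equivalence with Ridge Regression

**Assumption 2 (Normal controls and overlap).** $Q=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_q>0$. The integral $\int(dP/dQ)^2dQ$ is bounded.

Let $\bar x=\mathbb E[X]$ be the covariate imbalance before matching. Define

$$a_k(\theta)=\frac{\theta\sigma_k}{1+\theta\sigma_k},\qquad I(\theta)=\frac12\sum_{k=1}^q\Big\{\log(1+\theta\sigma_k)-a_k(\theta)\big(1-a_k(\theta)\big)\Big\}.$$

The function $I$ is the average of $I_x$ under $Q$. Define $\kappa$, $B$ and $J$ by

$$I(1/\kappa)=L,\qquad B=\kappa(\Sigma+\kappa I_q)^{-1},\qquad J=\sum_k a_k(1/\kappa)^2. \tag{1}$$

**Theorem 2.** *Suppose that Assumption 2 holds and $J\to\infty$.*

*(a) Let $\Gamma$ be a $q\times d$ matrix, with $d$ fixed and $\Gamma'\Sigma\Gamma$ bounded. Let $\zeta\sim\mathcal N(0,B\Sigma)$ be independent of $X$. For every bounded continuous $h$,*

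$$\mathbb E\,h(\Gamma'X^*)-\mathbb E\,h\big(\Gamma'\{(I_q-B)X+\zeta\}\big)\to0.$$

*(b) Suppose that $\mathbb E[W_i\mid X_i,t_i^*=\infty]$ is linear with slope $\gamma$. Let $\gamma_\kappa=(\Sigma+\kappa I_q)^{-1}\Sigma\gamma$ be the population ridge coefficient. Then*

$$\mathbb E\hat\tau=\mathbb E[W_i\mid t_i^*=s]-\mathbb E[W_i\mid t_i^*=\infty]-\gamma_\kappa'\bar x+o\big(\|\Sigma^{1/2}\gamma\|\big).$$

*The remainder improves to $o(\|\Sigma^{1/2}B\gamma\|)$ if, for some fixed $\eta>0$,*

$$\kappa\ge\sigma_1\quad\text{or}\quad L-I(1/\sigma_1)\ge(2+\eta)\log(\sigma_1/\kappa). \tag{2}$$

*Both remainders are uniform in $\gamma$.*

*(c) Suppose that $W_i$ minus its cohort mean is uniformly sub-exponential, $N_s/\log^4n\to\infty$ and $J/(\log\log n)^2\to\infty$. Then $\operatorname{Var}(\hat\tau)\to0$.*

Under conditional parallel trends, unmatched DiD has bias $\gamma'\bar x$. Part (b) says that matching leaves the bias $\gamma'B\bar x$. Along the $k$-th principal component, it removes the share $\sigma_k/(\sigma_k+\kappa)$ of the imbalance. Under (2), the formula remains informative when the bias itself tends to zero. Part (a) gives the bias for bounded continuous outcome regressions that depend on finitely many indices. Part (c) turns these expectations into probability limits.

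**Remark 1 (Mahalanobis distance).** Here $\Sigma=I_q$, and both $J\to\infty$ and (2) hold whenever $q\to\infty$. The share $a$ of the bias removed is given, up to $o(1)$, by

$$-\log(1-a)-a(1-a)=\frac{2\log(N_0/M)}q. \tag{3}$$

Matching removes all of a linear bias if $q/L\to0$, and none of it if $q/L\to\infty$. For $N_0/M=10^4$, the solutions of (3) are:

| Covariates $q$ | 10 | 20 | 50 | 100 |
|---|---|---|---|---|
| Share removed $a$ | 0.86 | 0.68 | 0.46 | 0.33 |

## 4 Matching on Pre-Treatment Outcomes

Now let $X_i=(Y_{i1},\dots,Y_{iq})'$ with $q=s-1$, and let $\bar Y_i^{\mathsf{pre}}$ average the same periods. Theorem 2 covers normal histories with any serial correlation. This section drops normality.

**Assumption 3 (Factor model).** $Y_{it}(0)=\delta_t+f_t'u_i+\varepsilon_{it}$, with $u_i\in\mathbb R^d$ and $d$ fixed.

1. The $f_t$ are nonrandom and bounded, with first entry one. The matrix $F=(f_1,\dots,f_q)'$ satisfies $F'F/q\to H$, with $H$ positive definite.
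2. The $\varepsilon_{it}$ are i.i.d. and independent of $(u_i,t_i^*)$. They have a fixed log-concave density with mean zero and moments $m_j=\mathbb E\varepsilon_{it}^j$.
3. The loadings have fixed densities $\pi_0$ among the never-treated and $\pi_s$ in cohort $s$. Each is positive and twice continuously differentiable, with $\pi(u)\le Ce^{-c\|u\|^2}$ and $\|\nabla^j\pi(u)\|\le C(1+\|u\|)^j\pi(u)$ for $j=1,2$.
4. Unit-level treatment effects have bounded variance.

The shocks may be gamma, Gumbel or logistic, for example. The loadings may follow any finite mixture of nondegenerate normals.

### 4.1 Inconsistency in the Two-Way Model

Let $d=1$. Then $u_i$ is a unit fixed effect, trends are parallel, and unmatched DiD is unbiased. Define

$$\ell_\theta(z)=-\log\mathbb E\,e^{-\theta(z-\varepsilon_{it})^2/2},\qquad \psi(\theta,a)=\mathbb E\,\ell_\theta(\varepsilon_{it}+a),\qquad \Psi(\theta)=\min_a\psi(\theta,a).$$

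**Theorem 3.** *Suppose that Assumption 3 holds with $d=1$, and that $L/q\to R\in(0,\infty)$. The equation $\Psi(\beta)-\beta\Psi'(\beta)=R$ has a unique solution, $\psi(\beta,\cdot)$ has a unique minimizer $b_R$, and*

$$\hat\tau-\tau_s\to_{\mathbb P}b_R.$$

*If the shocks are symmetric, then $b_R=0$. If $m_3\ne0$, then for all sufficiently small $R$ the constant $b_R$ is nonzero and has the sign of $-m_3$. In every case, the imbalance $\mathbb E[X_t-X_t^*]$ is the same for all $t\le q$ and tends to zero.*

The limit does not involve $\pi_0$ or $\pi_s$, so it also holds under random assignment.

The mechanism is as follows. A control with a calm history is close to many treated units, so matching favors calm histories. With left-skewed shocks, these belong to units that happened to avoid large negative draws. Their average shock is positive. Matching equates outcome levels by choosing those among them whose fixed effects are too low. After the matching window their shocks have mean zero again, and the decline in their outcomes is read as a positive treatment effect.

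**Remark 2 (Diagnostics and a remedy).** By the last statement of the theorem, every placebo contrast between two matched periods has mean exactly zero, and covariate means balance asymptotically. A linear bias correction based on the population regression does not help either. By exchangeability, that correction is a bounded multiple of the imbalance in $\bar Y_i^{\mathsf{pre}}$. In this model the bias is removed by computing $\bar Y_i^{\mathsf{pre}}$ only from periods left out of the matching.

### 4.2 Long Histories

Return to general $d$, where trends need not be parallel. Put $g=\bar f^{\mathsf{post}}-\bar f^{\mathsf{pre}}$, and let $\varepsilon^*\in\mathbb R^q$ collect the pre-treatment shocks of the match.

**Theorem 4.** *Suppose that Assumption 3 holds, $q/L\to\infty$ and $\log q=o(L)$. Let*

$$\kappa=\Big\{\frac{q(m_4+3m_2^2)}{8L}\Big\}^{1/2}.$$

*Then $\mathbb E\hat\tau-\tau_s=B_{\mathsf{shock}}+B_{\mathsf{trend}}$, where*

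$$B_{\mathsf{shock}}:=\bar f^{\mathsf{post}\prime}(F'F)^{-1}F'\mathbb E[\varepsilon^*]=-\frac{m_3+o(1)}{2\kappa},$$

$$B_{\mathsf{trend}}:=g'(F'F)^{-1}F'\mathbb E[X-X^*]=-\frac\kappa q\Big\{g'H^{-1}\mathbb E[\nabla\log\pi_0(u_i)\mid t_i^*=s]+o(1)\Big\}.$$

*Moreover, $B_{\mathsf{shock}}=o(\kappa/q)$ if the shocks are normal, or if they are symmetric and $q/L^3\to\infty$.*

With skewed shocks the first term dominates and is of order $\sqrt{L/q}$. In this range, enlarging the control pool increases the bias.

The second term is the confounding that matching leaves behind, and it is of order $(qL)^{-1/2}$. Its leading coefficient vanishes when $\pi_s=\pi_0$ or $g=0$. For comparison, take normal loadings and shocks. Exact matching corresponds to a zero ridge penalty and has bias $O(1/q)$. Treating matches as exact thus understates the bias by a factor of order $\sqrt{q/L}$.

## 5 Extensions to Other Types of Matching

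No choice of distance avoids the failure in Remark 1. Call a rule *separate* if it picks $M$ distinct controls for each treated unit using only that unit's covariates, the covariates of the pool and independent randomization.

**Proposition 1.** *Let $Q=\mathcal N(0,I_q)$. For every separate rule there is a unit vector $\bar x$ such that, when $P=\mathcal N(\bar x,I_q)$ and $\gamma=\bar x$, the share of the bias removed satisfies*

$$\bar x'\mathbb E[X^*]\le\frac{\sqrt{2L(q+1)}}q.$$

When $q\gg L$, a useful rule must therefore draw on other information, such as outcomes or the treated sample as a whole. Estimated propensity scores and balance constraints do so.

## 6 Conclusion

Once the number of covariates is comparable to $\log(N_0/M)$, post-matching 2WFE no longer estimates what exact matching would. It behaves like an adjustment for mismeasured covariates, and like ridge regression when the controls are normal. With outcome histories, it can produce a spurious effect that mean balance and pre-trends do not show.

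The results concern bias and probability limits. They do not provide a limit distribution, they treat the distance as fixed, and Theorems 3 and 4 assume serially independent shocks.

# Appendices

## A Auxiliary Results

The proofs use four published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density on $\mathbb R$ with variance $v$ has exponential tails and is at most $v^{-1/2}$. It is at least $cv^{-1/2}$ within $\sqrt v/9$ of its mean, with $c$ universal (Lovász and Vempala, 2007, Section 5). Its modes lie within $\sqrt{3v}$ of its mean (Johnson and Rogers, 1951).
- **(F3)** Suppose that a density is $e^{-y'Ay/2}$ times a log-concave function, with $A$ positive definite. Its covariance is at most $A^{-1}$ (Brascamp and Lieb, 1976). If $A=\theta I_q$, a 1-Lipschitz function deviates from its mean by more than $z$ with probability at most $2e^{-\theta z^2/2}$ (Ledoux, 2001).
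- **(F4)** Suppose that $k_n\to\infty$ and $k_n^{-1}\log\mathbb Ee^{\lambda k_nT_n}\to\Lambda(\lambda)$ for all $\lambda>0$, with $\Lambda$ finite, differentiable and strictly convex. Then $k_n^{-1}\log\mathbb P[T_n\ge\Lambda'(\lambda)+o(1)]\to\Lambda(\lambda)-\lambda\Lambda'(\lambda)$ (Plachky and Steinebach, 1975).

Let $G_x(r)=Q(S_x\le r)$. Given $X=x$, let $r_M$ be the $(M+1)$-th smallest value of $S_x$ in the pool. Put $U=G_x(r_M)$ and $U^*=G_x(S_x(X^*))$.

**Lemma A1.** *Condition on the treated unit.*

1. *The probability that the match has a given property is at most $e^L$ times the probability that a random control has it. Also, $S_x(X^*)$ is stochastically smaller than $S_x$ under $Q$.*
2. *Given $r_M$, the match is distributed as a control conditioned on $S_x\le r_M$.*
3. *The laws of $U$ and $U^*$ do not depend on $x$. For $z>0$, $\mathbb P[|\log U+L|>z]\le3e^{-z}$, and the same holds for $U^*$. Moreover, $\mathbb EU\le2e^{-L}$.*

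**Lemma A2.** *Let $Q$ be log-concave. Then $G_x$ is log-concave. The function $p(r)=\theta e^{\psi_x(\theta)-\theta r}G_x(r)$ is a log-concave density with mean $\bar r=\psi_x'(\theta)+1/\theta$ and variance $V_x(\theta)/\theta^2$, and*

$$\log G_x(r)=-I_x(\theta)+1+\theta(r-\bar r)+\log\{p(r)/\theta\}. \tag{4}$$

*If $(\log G_x)'(r)=\theta$, then*

$$|\log G_x(r)+I_x(\theta)|\le C\sqrt{V_x(\theta)}. \tag{5}$$

For normal $Q$, work in the eigenbasis of $\Sigma$. Write

$$\xi_k=x_k/\sqrt{\sigma_k},\qquad J(\theta)=\sum_ka_k(\theta)^2,\qquad R_x(\theta)=\sum_ka_k(\theta)^2\xi_k^2.$$

A Gaussian integral gives $\psi_x=\frac12\sum_k\{\log(1+\theta\sigma_k)+a_k\xi_k^2\}$. Since $\theta a_k'=a_k(1-a_k)$, differentiation gives

$$I_x(\theta)=I(\theta)+\tfrac12\{R_x(\theta)-J(\theta)\},\qquad 0\le V_x(\theta)-1-\tfrac12J(\theta)\le R_x(\theta), \tag{6}$$

$$\theta I'(\theta)=\tfrac12\sum_k\{3a_k(\theta)^2-2a_k(\theta)^3\}\ge\tfrac12J(\theta). \tag{7}$$

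The middle expression in (7) increases with $\theta$, so $I$ is convex in $\log\theta$. Also, $J(\theta)\le J(z\theta)\le z^2J(\theta)$ for $z\ge1$.

Put $\beta=1/\kappa$, $c_k=1/(1+\beta\sigma_k)$ and $\epsilon=J^{-1/4}$, with $\kappa$ and $J$ as in (1). Call $(x,r)$ *regular* if

$$|R_x(\beta e^{\pm\epsilon})-J(\beta e^{\pm\epsilon})|\le\epsilon J/10\quad\text{and}\quad|\log G_x(r)+L|\le\epsilon J/10.$$

**Lemma A3.** *Let $y\sim\mathcal N(0,\Sigma)$. Then $\mathbb E[x_k-y_k\mid S_x(y)\le r]=c_k(x,r)x_k$, where*

$$c_k(x,r)=\int_0^\infty\frac{e^{-v/\sigma_k}}{\sigma_k}\,\frac{G_x(r-v)}{G_x(r)}\,dv\in[0,1]. \tag{8}$$

*If $J$ is large and $(x,r)$ is regular, then*

$$c_k(x,r)-c_k=\int_0^\infty\Delta_{x,r}(v)\chi_k(v)\,dv,\qquad \chi_k(v)=\frac v{\beta\sigma_k}e^{-v/(\beta\sigma_k)}, \tag{9}$$

*where $\Delta_{x,r}$ does not depend on $k$ and $|\Delta_{x,r}(v)|\le3\epsilon e^{-v/2}$. In particular, $|c_k(x,r)/c_k-1|\le C\epsilon$ for all $k$.*

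## B Proofs of Main Results

### Proof of Theorem 1

Let $r_\pm=\bar r\pm\sqrt V/(9\theta)$. By (F2), $p/\theta$ lies between $cV^{-1/2}$ and $V^{-1/2}$ on $[r_-,r_+]$. By (4),

$$\log G_x(r_+)\ge-L+\tfrac19\sqrt V-\tfrac12\log V-C,\qquad\log G_x(r_-)\le-L-\tfrac19\sqrt V+1.$$

Lemma A1(3) now shows that $r_M\in[r_-,r_+]$, except with probability $Ce^{-c\sqrt V}$. For such $r_M$, Lemma A1(2) shows that the density of $X^*$ relative to $Q_{x,\theta}$ is

$$\mathbf 1\{S_x\le r_M\}\frac{e^{\theta S_x-\psi_x(\theta)}}{G_x(r_M)}\le\frac\theta{p(r_M)}\le C\sqrt V.$$

This proves the first claim. The second follows from (F3). ∎

### Proof of Theorem 2

Overlap gives $\mathbb E_P|T|\le C(\mathbb E_QT^2)^{1/2}$ for every $T$, so all error bounds can be computed with $x\sim Q$.

Under $Q$, $\operatorname{Var}R_x(\theta)\le2J(\theta)$. The deviations in the definition of regularity, evaluated at $(x,r_M)$, are therefore $O_{\mathbb P}(\sqrt J)=o_{\mathbb P}(\epsilon J)$. Hence $(x,r_M)$ is regular with probability tending to one.

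**Part (b).** By Lemmas A1 and A3, the remainder is $\mathbb E_P\sum_k\gamma_kx_k\{c_k(x,r_M)-c_k\}$. The function $G_x$ is unchanged when a coordinate of $x$ changes sign, and $r_M=G_x^{-1}(U)$. Cross terms therefore vanish under $Q$, and the squared remainder is at most

$$C\sum_k\gamma_k^2\sigma_k\,\mathbb E_Q\big[\xi_k^2\{c_k(x,r_M)-c_k\}^2\big].$$

Each expectation tends to zero, uniformly in $k$, because the difference in braces is bounded by one and is $O(\epsilon)$ on regular pairs. This proves the first bound.

For the second bound, let $\vartheta=(\log G_x)'(r_M)$. Log-concavity and (8) give $c_k(x,r_M)\le1/(1+\vartheta\sigma_k)$. Hence

$$c_k(x,r_M)/c_k\le Z:=\min\{\max(1,\beta/\vartheta),\,1+\beta\sigma_1\}.$$

By Hölder's inequality on the irregular event, it suffices to bound a moment of $Z$ of order greater than two.

Fix a small $\nu>0$, and let $\theta=\beta e^{-z}$ with $0<z\le\log(\beta\sigma_1)$. If $\vartheta<\theta$, then $r_M$ exceeds the point where $\log G_x$ has slope $\theta$. By (5) and (6),

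$$-\log U\le I(\theta)+\tfrac{1+\nu}2R_x(\theta)+C_\nu\{1+J(\theta)\}.$$

Exponentiate and apply Markov's inequality with power $1-\nu$. The variable $U$ is independent of $x$, and

$$\mathbb EU^{1-\nu}\le2e^{-(1-\nu)L},\qquad\mathbb E_Qe^{(1-\nu^2)R_x(\theta)/2}\le e^{C_\nu J(\theta)}.$$

It follows that

$$\mathbb P[\vartheta<\theta]\le C_\nu\exp\big[-(1-\nu)\{L-I(\theta)\}+C_\nu J(\theta)\big].$$

By (7), $J(\theta)\le2\{L-I(\theta)\}/z$. By (2) and convexity in $\log\theta$, $L-I(\theta)\ge(2+\eta)z$. Thus, for $z$ above a constant,

$$\mathbb P[Z>2e^z]\le C_\nu e^{-(1-2\nu)(2+\eta)z}.$$

For $z>\max\{0,\log(\beta\sigma_1)\}$ this probability is zero. Taking $\nu$ small gives the required moment.

**Part (a).** Let $\lambda'\Sigma\lambda$ be bounded. For $z\in[0,1]$, put

$$K(z)=\log\mathbb E[e^{z\lambda'X^*}\mid x,r_M],\qquad x_z=x-z\Sigma\lambda.$$

Tilting $Q$ by $e^{z\lambda'y}$ shifts its mean to $z\Sigma\lambda$. Together with Lemma A3, this gives

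$$K(z)=\tfrac12z^2\lambda'\Sigma\lambda+\log\frac{G_{x_z}(r_M)}U,\qquad K'(z)=\lambda'x-\sum_k\lambda_kx_{z,k}\,c_k(x_z,r_M).$$

The sign symmetry used above gives $\mathbb E_QK'(0)^2\le\lambda'\Sigma\lambda$, and (F3) gives $0\le K''\le\lambda'\Sigma\lambda$. So $\log G_{x_z}(r_M)=-L+O_{\mathbb P}(1)$, uniformly in $z$. In addition, $|\sqrt{R_{x_z}}-\sqrt{R_x}|\le C$. With probability tending to one, $(x_z,r_M)$ is therefore regular for every $z\in[0,1]$.

On that event, (9) and $0\le\chi_k\le1$ give

$$|K'(z)-\lambda'x+\lambda'Bx_z|\le3\epsilon\int_0^\infty e^{-v/2}\Big(\Big|\sum_k\lambda_kx_k\chi_k(v)\Big|+\lambda'\Sigma\lambda\Big)dv.$$

The integral has bounded expectation. Integrating over $z$ yields

$$K(1)=\lambda'(I_q-B)x+\tfrac12\lambda'B\Sigma\lambda+o_{\mathbb P}(1).$$

Take $\lambda=\Gamma w$ for fixed $w\in\mathbb R^d$. Along any subsequence on which $\Gamma'B\Sigma\Gamma$ converges, the conditional moment generating function of $\Gamma'\{X^*-(I_q-B)X\}$ converges in probability to the corresponding normal one. Since $\Gamma'(I_q-B)X$ is tight, part (a) follows.

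**Part (c).** Let $K_j$ be the number of times control $j$ is used, and put $\Theta=\sum_jK_j^2/(N_sM)^2\le1$. Let $W_{\max}$ be the largest absolute outcome after centering within cohorts.

Dropping the term of one treated unit changes the centered estimator by at most $2W_{\max}/N_s$. Deleting control $j$ and rematching changes it by at most $2W_{\max}K_j/(N_sM)$. The Efron–Stein and Cauchy–Schwarz inequalities give

$$\operatorname{Var}(\hat\tau)\le4\,\mathbb E[W_{\max}^2(N_s^{-1}+\Theta)]\le C\log^2n\,(N_s^{-1}+\mathbb E\Theta)^{1/2}.$$

Furthermore, $\mathbb E\Theta\le N_s^{-1}+p_n$, where $p_n$ is the probability that the random matches of two distinct treated units coincide. It remains to show that $p_n\le Ce^{-c\sqrt J}$.

Write $a_k=a_k(\beta)$ and $\tilde\xi_k=y_k/\sqrt{\sigma_k}$. Call $(x,y)$ *aligned* if

$$\sum_ka_k\xi_k\tilde\xi_k\ge J/8\quad\text{and}\quad\sum_ka_k^2\tilde\xi_k^2\le8J.$$

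For any fixed $y$, an independent $x$ is aligned with $y$ with probability at most $Ce^{-cJ}$, by a normal tail bound.

Next apply Bernstein's inequality to $R_x$ at $\beta/2$, $\beta$ and $2\beta$, and use (6)–(7). Except with probability $Ce^{-cJ}$, the solution of $I_x(\theta)=L$ lies in $[\beta/2,2\beta]$, with $V_x(\theta)\asymp J$ and $R_x(\beta)\in[J/2,2J]$. Under $Q_{x,\theta}$,

$$\tilde\xi_k=a_k(\theta)\xi_k+\sqrt{1-a_k(\theta)}\,\zeta_k,$$

with independent standard normal $\zeta_k$ and $a_k(\theta)\ge a_k/2$. Alignment thus fails under $Q_{x,\theta}$ with probability at most $Ce^{-cJ}$. By Theorem 1, a unit is aligned with its own match except with probability $Ce^{-c\sqrt J}$.

If two matches coincide, then either the second unit is not aligned with its own match, or it is aligned with the first unit's match, of which it is independent. This proves the bound on $p_n$. ∎

### Proof of Theorem 3

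**The limit is well defined.** By (F1), $\ell_\theta$ is convex. It is also analytic and coercive, and hence strictly convex. So $\psi(\theta,\cdot)$ has a unique minimizer $a(\theta)$, which is continuous in $\theta$.

The function $\psi$ is smooth and strictly concave in $\theta$. Hence $\Psi$ is strictly concave and continuously differentiable, with $\Psi'(\theta)=\partial_\theta\psi(\theta,a(\theta))$. The function $\mathcal I=\Psi-\theta\Psi'$ is continuous and increases strictly from zero.

To see that $\mathcal I$ is unbounded, note that $\Psi(\theta)/\theta\le\psi(\theta,0)/\theta\to0$ as $\theta\to\infty$, by dominated convergence. Therefore $\Psi(\theta)/\theta=\int_\theta^\infty\mathcal I(z)z^{-2}dz$, and a bounded $\mathcal I$ would make $\Psi$ bounded. But the shock density is bounded, so $\Psi(\theta)\ge\frac12\log\theta-C$. Thus $\beta$ exists and is unique. Write $b=b_R=a(\beta)$.

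**The matching radius.** Condition on the treated unit's fixed effect $u$ and shocks $e_1,e_2,\dots$. A control with fixed effect $u-a$ and shocks $\varepsilon$ has

$$S(a)=\tfrac12\sum_{t\le q}(e_t+a-\varepsilon_t)^2.$$

For almost every $e$, $q^{-1}\sum_t\ell_\theta(e_t+a)\to\psi(\theta,a)$. By (F4),

$$\mathbb P[S(a(\theta))\le q\Psi'(\theta)]=e^{-q\{\mathcal I(\theta)+o(1)\}}.$$

The map $a\mapsto\sqrt{2S(a)/q}$ is 1-Lipschitz, and every interval of values of $a$ has a fixed positive probability. Taking $\theta$ slightly below $\beta$ shows that, for each $\eta>0$ and large $q$,

$$G_x(r_\eta)\ge e^{-q(R-c)},\qquad r_\eta=q\{\Psi'(\beta)+\eta\}.$$

By Lemma A1(3), $r_M\le r_\eta$ with probability tending to one.

**The match.** Fix $\nu>0$. Convexity and the law of large numbers at $b$ and $b\pm\nu$ give a constant $c_\nu>0$ with the following property. On $\{|a-b|>\nu\}$, both the supremum and the Lebesgue integral of

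$$\mathbb Ee^{-\beta S(a)}=\exp\Big\{-\sum_t\ell_\beta(e_t+a)\Big\}$$

are eventually at most $e^{-q\{\Psi(\beta)+c_\nu\}}$. By Markov's inequality, a random control satisfies

$$\mathbb P[S(a)\le r_\eta,\ |a-b|>\nu]\le e^{-q(R+c_\nu-\beta\eta)}.$$

Let $\hat a=\bar\varepsilon-\bar e$ be the minimizer of $S(\cdot)$. If $S(\hat a)\le r_\eta$, then $S\le r_\eta+1/2$ within $q^{-1/2}$ of $\hat a$. The integral bound therefore gives

$$\mathbb P[S(\hat a)\le r_\eta,\ |\hat a-b|>2\nu]\le C\sqrt q\,e^{-q(R+c_\nu-\beta\eta)}.$$

Choose $\eta<c_\nu/\beta$ and apply Lemma A1(1). It follows that $u-u^*\to b$ and $\bar\varepsilon^*\to b$ in probability. The second convergence also holds in $L^1$, because $\mathbb P[|\bar\varepsilon^*|>z]\le2e^{L-cq\min(z,z^2)}$.

**The estimator.** Up to averages over treated units that tend to zero, $\hat\tau-\tau_s$ is the weighted control average of $\bar\varepsilon_j^{\mathsf{pre}}-\bar\varepsilon_j^{\mathsf{post}}$. The first part tends to $b$ in $L^1$.

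Post-treatment shocks are independent of the matching. The second part therefore has mean zero and variance at most $m_2(N_s^{-1}+p_n)$, with $p_n$ defined as in the previous proof. Outside an event of vanishing probability, two units share their random match only if their fixed effects are within $2\nu$. Since $\pi_s$ is a density and $\nu$ is arbitrary, $p_n\to0$. Hence $\hat\tau-\tau_s\to_{\mathbb P}b$.

**Balance.** Periods are exchangeable, so $\mathbb E[X_t-X_t^*]=\mathbb E[\bar X-\bar X^*]$ for each $t$. The variable $\bar X-\bar X^*=u-u^*+\bar e-\bar\varepsilon^*$ tends to zero in probability. Its second moment is bounded by Lemma A1(1), so its mean tends to zero.

**The sign.** For symmetric shocks, $\psi(\theta,\cdot)$ is even and $b=0$. In general, $\ell_\theta'(z)=\theta\{z-\mu_\theta(z)\}$, where $\mu_\theta(z)$ is the mean of a shock tilted by $e^{\theta(z\varepsilon-\varepsilon^2/2)}$. As $\theta\to0$,

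$$\mu_\theta(z)/\theta\to m_2z-m_3/2.$$

Also $|\mu_\theta(z)|\le C\theta(1+z^2)$. For $\theta|z|\le c$ this follows from exponential tails, and otherwise from $0\le\mu_\theta'\le1$. Dominated convergence gives $\partial_a\psi(\theta,0)/\theta^2\to m_3/2$. By convexity, $a(\theta)$ is nonzero with the sign of $-m_3$ for small $\theta$ when $m_3\neq0$. Finally, $\beta\to0$ as $R\to0$. ∎

### Proof of Theorem 4

Time effects cancel, so set them to zero. Write the treated history as $X=Fu+e$. The bias is $\mathbb E[g'(u-u^*)+\bar\varepsilon^*]$. Since $F$ contains a column of ones,

$$u-u^*=(F'F)^{-1}F'(X-X^*-e+\varepsilon^*),\qquad\bar\varepsilon^*=\bar f^{\mathsf{pre}\prime}(F'F)^{-1}F'\varepsilon^*. \tag{10}$$

This gives the decomposition. Put

$$\rho=\sqrt{L/q},\qquad A=\sqrt{qL},\qquad\omega^2=(m_4+3m_2^2)/4,\qquad z_0=\sqrt2\,\omega,$$

so that $1/\kappa=\rho z_0/\omega^2$. Let $h$ be the first column of $H$. Call an event *negligible* if its probability is $O(q^{-k})$ for every $k$.

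**Step 1: a conditional cumulant limit.** For a control with shocks $\varepsilon$, let

$$Z=\sum_{t\le q}\{e_t\varepsilon_t-(\varepsilon_t^2-m_2)/2\}.$$

For fixed $\lambda\ge0$ and $w\in\mathbb R^d$, the claim is that

$$\frac1L\log\mathbb E\big[e^{\rho(\lambda Z+w'F'\varepsilon)}\mid e\big]\to\frac12\big(\lambda^2\omega^2-\lambda m_3w'h+w'Hw\big). \tag{11}$$

The logarithm is a sum of $q$ independent terms. The $t$-th term lies between $0$ and $C\rho^2(1+|e_t|^3)$. For $\rho|e_t|\le c$, or for $\lambda=0$, this follows from a second-order expansion and exponential tails. Otherwise, maximizing the exponent over $\varepsilon_t$ gives the bound $C\rho(1+e_t^2)$, which suffices.

After division by $\rho^2$, the $t$-th term differs by $o(1)$ from half the conditional variance of $\lambda(e_t\varepsilon_t-\varepsilon_t^2/2)+w'f_t\varepsilon_t$. Dominated convergence gives (11) in mean. By Rosenthal's inequality, any fixed deviation from the mean is negligible.

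A diagonal argument over rational $(\lambda,w)$, together with convexity, now gives sets $\mathcal E_n$ with negligible complements on which (11) holds uniformly in $e$. By Bernstein's inequality, we may also require $\|F'e\|\le A$ on $\mathcal E_n$.

**Step 2: the distance distribution.** Fix $e\in\mathcal E_n$. Put $r_e=(\|e\|^2+qm_2)/2$ and $\hat v=(F'F)^{-1}F'(e-\varepsilon)$. A control with loading $u+v$ has

$$S_x=r_e-Z-\tfrac12\|F\hat v\|^2+\tfrac12\|F(v-\hat v)\|^2. \tag{12}$$

Let $\Xi=1+(Z_++\|F'\varepsilon\|)/A$. For $r\le r_e$, the set $E_r=\{v:S_x\le r\}$ is empty or an ellipsoid. Its center $\hat v$ is $O(\rho\Xi)$ and its diameter is $O(\sqrt\rho\,\Xi)$. By (11), $\mathbb P[\Xi>z\mid e]\le Ce^{CL-czL}$ for all $z$. So there is a constant $K$ such that

$$\mathbb E[\Xi^{d+1}\mathbf 1\{\Xi>K\}\mid e]\le e^{-5L}. \tag{13}$$

Define $\bar G(r)=\mathbb E[\operatorname{vol}(E_r)\mid e]$. It does not depend on $u$, and it is log-concave by (F1). By (12) and (13),

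$$cq^{-d/2}\,\mathbb P[Z\ge zA+1\mid e]\le\bar G(r_e-zA)\le C\,\mathbb P[Z\ge zA-CL\mid e]+Ce^{-5L}.$$

Since $L=o(A)$ and $\log q=o(L)$, (F4) gives

$$L^{-1}\log\bar G(r_e-zA)\to-z^2/(2\omega^2),\qquad0<z<2\omega. \tag{14}$$

Convergence of concave functions to a differentiable limit implies local uniform convergence of their slopes. Wherever $\log\bar G(r)=-L+o(L)$, we therefore have

$$r=r_e-\{z_0+o(1)\}A,\qquad(\log\bar G)'(r)=\{1+o(1)\}/\kappa, \tag{15}$$

with either one-sided derivative.

Choose $\eta_n\to0$ with $\eta_nL/\log q\to\infty$. Call $(e,u,U)$ *good* if $e\in\mathcal E_n$, $\|u\|^2\le\eta_nL$ and $|\log U+L|\le\eta_nL$. The complement is negligible, also with $U^*$ in place of $U$. For good $u$, $|\log\pi_0(u)|\le C(1+\|u\|^2)=o(L)$.

The actual distance distribution is $G_x(r)=\mathbb E[\int_{E_r}\pi_0(u+v)\,dv\mid e]$. For $r\le r_e$,

$$G_x(r)=\pi_0(u)\,e^{O(\sqrt\rho\,(1+\|u\|))}\,\bar G(r)+O(e^{-5L}).$$

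Thus $G_x$ also satisfies (14). Let $r(u)$ solve $G_x(r)=U$. Then $\log\bar G(r(u))=\log U-\log\pi_0(u)+o(1)(1+\|u\|)$. By (15), uniformly over good triples,

$$r(u)=\bar G^{-1}(U)-\kappa\log\pi_0(u)+o(\kappa)(1+\|u\|^2). \tag{16}$$

**Step 3: the trend term.** Define the average matching cost

$$D(x)=\min_{|\mathcal J|=M}\frac1M\sum_{j\in\mathcal J}S_x(X_j).$$

This function is locally Lipschitz and grows at most quadratically. Where the minimizer is unique, its gradient is $x$ minus the mean of the matches. Integration by parts in $u$ gives the exact identity

$$F'\mathbb E[X-X^*]=-\int\mathbb E[D(Fu+e)]\,\nabla\pi_s(u)\,du.$$

Here $\mathbb ED(Fu+e)$ is the mean of $r(u)$ computed with $U^*$ in place of $U$. By Lemma A1(1), the second moment of that variable is at most $Cq^2(1+\|u\|^4)$. Triples that are not good therefore contribute $o(1)$.

For good $(e,U^*)$, the term $\bar G^{-1}(U^*)$ in (16) lies in $[0,r_e]$ and does not depend on $u$. Since $\int\nabla\pi_s=0$, it also contributes $o(1)$. Hence

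$$F'\mathbb E[X-X^*]=\kappa\int\log\pi_0\,\nabla\pi_s+o(\kappa)=-\kappa\int\pi_s\nabla\log\pi_0+o(\kappa).$$

This is the stated expansion of $B_{\mathsf{trend}}$.

**Step 4: the shock term.** By (13) and Lemma A1(1), the match has $\Xi\le K$ with probability tending to one. By (12) and (15), it then has $Z\ge\{z_0-o(1)\}A$.

Let $T=F'\varepsilon+m_3hZ/(2\omega^2)$. In the coordinates $(Z,T)$, the quadratic form in (11) has no cross term. Apply Chernoff's bound with coefficient $z_0/\omega^2$ on $Z$ and a small coefficient on one coordinate of $T$. For each $\eta>0$, this gives $c>0$ with

$$\mathbb P\big[Z\ge\{z_0-o(1)\}A,\ \|T\|>\eta A\mid e\big]\le e^{-(1+c)L}.$$

Similarly, $\mathbb P[Z>(z_0+\eta)A\mid e]\le e^{-(1+c)L}$. By Lemma A1(1), the match satisfies $Z/A\to z_0$ and $T/A\to0$ in probability. The same lemma gives $\mathbb P[\|F'\varepsilon^*\|>zA]\le Ce^{CL-czL}$, so all moments of $F'\varepsilon^*/A$ are bounded. Therefore

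$$\frac1qF'\mathbb E\varepsilon^*=-\frac{m_3\rho z_0}{2\omega^2}h+o(\rho)=-\frac{m_3h+o(1)}{2\kappa}.$$

The vector $H^{-1}h$ is the first unit vector, and $\bar f^{\mathsf{post}}$ has first entry one. The expansion of $B_{\mathsf{shock}}$ follows.

**Step 5: normal shocks.** The posterior score of a control's loading has mean zero:

$$\mathbb E[\nabla\log\pi_0(u_j)+F'\varepsilon_j/m_2\mid X_j]=0.$$

Matching depends only on histories, so $F'\mathbb E\varepsilon^*=-m_2\mathbb E\nabla\log\pi_0(u^*)$. By (10) and the moment bounds above, $\mathbb E\|u^*\|=O(1)$. Hence $B_{\mathsf{shock}}=O(1/q)=o(\kappa/q)$.

**Step 6: symmetric shocks.** Now $\rho L\to0$. Replace $\mathcal E_n$ by $\mathcal E_n\cap(-\mathcal E_n)$. Fix a good triple, and put $r=r(u)$ and $r'=\bar G^{-1}(U/\pi_0(u))$. Both are at most $r_e$. Consider two probability densities relative to the law of $\varepsilon$:

$$p_1(\varepsilon)=\frac1U\int_{E_r}\pi_0(u+v)\,dv,\qquad p_2(\varepsilon)=\frac{\pi_0(u)}U\operatorname{vol}(E_{r'}).$$

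By Lemma A1(2), $p_1$ is the conditional density of $\varepsilon^*$. Put $\varpi=\rho(1+\|u\|)^2$. On $\{\Xi\le K\}$, expand $\pi_0$ to second order around $u$. The ellipsoid has center $O(\rho)$ and squared diameter $O(\rho)$, so

$$p_1=\{1+O(\varpi)\}\,\pi_0(u)\operatorname{vol}(E_r)/U.$$

By (13), the event $\{\Xi>K\}$ contributes $O(e^{-L})=o(\rho)$ to the integrals of these functions, even after weighting by $\Xi$. The sets $E_r$ and $E_{r'}$ are nested, in the same order for every $\varepsilon$. Since $p_1$ and $p_2$ both integrate to one, their $L^1$ distance is $O(\varpi)$. Their means of $F'\varepsilon$ thus differ by $O(\varpi A)=O\{L(1+\|u\|)^2\}$.

By symmetry, $\bar G$ and $r'$ are unchanged when $e$ is replaced by $-e$, and the mean of $F'\varepsilon$ under $p_2$ changes sign. That mean averages to zero over good triples. The remaining triples contribute $o(1)$, by the moment bound in Step 4. Hence $F'\mathbb E\varepsilon^*=O(L)$, which is $o(\kappa)$ when $q/L^3\to\infty$. ∎

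### Proof of Proposition 1

Let $m(x)=\mathbb E[X^*\mid X=x]$. For a separate rule, this function does not depend on $P$. Since an average over $M$ controls is at most $1/M$ times the sum over the pool,

$$e^{\lambda'm(x)}\le\mathbb E[e^{\lambda'X^*}\mid X=x]\le e^{L+\|\lambda\|^2/2}.$$

Taking $\lambda=m(x)$ gives $\|m(x)\|^2\le2L$.

Draw the entries of $\bar x$ independently and uniformly from $\{\pm q^{-1/2}\}$. Then $\mathbb E[\bar x_k\mid X]=q^{-1/2}\tanh(q^{-1/2}X_k)$, so $\|\mathbb E[\bar x\mid X]\|\le\|X\|/q$. Since $\mathbb E\|X\|^2=q+1$,

$$\mathbb E[\bar x'm(X)]\le\sqrt{2L(q+1)}/q.$$

Some value of $\bar x$ does not exceed this average. ∎

## C Proofs of Auxiliary Results

### Proof of Lemma A1

The expected number of matches with a given property is at most the expected number of controls with it. Dividing by $M$ gives the first claim. The share of matches beyond any given distance is at most the corresponding share of the pool, which gives the stochastic ordering.

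The variables $G_x(S_x(X_j))$ are i.i.d. uniform. Part 2 is the usual conditional law of the observations below an order statistic. The variable $U$ is the $(M+1)$-th uniform order statistic, and $U^*\le U$ is a random one of the first $M$. Hence

$$\mathbb EU=\frac{M+1}{N_0+1}\le2e^{-L},\qquad\mathbb P[U\le p]\le\mathbb P[U^*\le p]\le e^Lp.$$

Markov's inequality completes part 3. ∎

### Proof of Lemma A2

The set $\{(y,r):S_x(y)\le r\}$ is convex, so $G_x$ is log-concave by (F1). Let $y\sim Q_{x,\theta}$, and let $E$ be an independent standard exponential variable. The density of $S_x(y)+E/\theta$ at $r$ is

$$\int_{S_x\le r}\theta e^{-\theta(r-S_x)}e^{\psi_x(\theta)-\theta S_x}\,dQ=p(r).$$

This gives the mean and the variance, and taking logarithms gives (4).

If $(\log G_x)'(r)=\theta$, then $r$ is a mode of $p$. By (F2), $\theta|r-\bar r|\le\sqrt{3V_x}$ and $cV_x^{-1/2}\le p(r)/\theta\le V_x^{-1/2}$. Substituting in (4) gives (5). ∎

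### Proof of Lemma A3

A Gaussian integral gives

$$\mathbb E[(x_k-y_k)e^{-\theta S_x}]=\frac{x_k}{1+\theta\sigma_k}\,\mathbb Ee^{-\theta S_x}.$$

So the two continuous functions

$$r\mapsto\mathbb E[(x_k-y_k)\mathbf 1\{S_x\le r\}]\quad\text{and}\quad r\mapsto x_k\int_0^\infty\sigma_k^{-1}e^{-v/\sigma_k}G_x(r-v)\,dv$$

have the same Laplace transform. They are therefore equal, which proves (8).

Now let $(x,r)$ be regular, and put $\theta_\pm=\beta e^{\pm\epsilon}$. The slope of $\log G_x$ decreases continuously from $\infty$ to $0$. Let $r_\pm$ be points where it equals $\theta_\pm$. By (7), $|I(\theta_\pm)-L|\ge0.4\,\epsilon J$ for large $J$. Since $\epsilon J/\sqrt J\to\infty$, (5) and (6) give

$$\log G_x(r_+)\le-L-0.3\,\epsilon J,\qquad\log G_x(r_-)\ge-L+0.3\,\epsilon J.$$

Thus $r_+<r<r_-$, and $\theta_+(r-r_+)\ge0.2\,\epsilon J$ by concavity.

Put $\varphi(v)=G_x(r-v/\beta)/G_x(r)$. Concavity gives

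$$\varphi(v)\le\exp(-ve^{-\epsilon})\ \text{ for all }v\ge0,\qquad\varphi(v)\ge\exp(-ve^{\epsilon})\ \text{ for }0\le v\le\epsilon J/6.$$

For $v>\epsilon J/6$ we have $\epsilon v\ge1$. In both ranges, $|\varphi(v)-e^{-v}|\le3\epsilon ve^{-v/2}$. Changing variables in (8) gives (9), with $\Delta_{x,r}(v)=\{\varphi(v)-e^{-v}\}/v$. The last claim follows from

$$\chi_k(v)\le\min\{1,v/(\beta\sigma_k)\}\le(1+v)c_k.\qquad∎$$
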